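\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true, allcolors=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\qq}{\hat{q}_{n, \alpha}}

\title{A Union Bound Proof that Conditional Coverage Characterizes Pivotal Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split conformal prediction covers the outcome with a prescribed probability on average, but its coverage may vary with the features. \citet{laplante2026} proved that, for i.i.d.\ data, this variation vanishes at every level and every calibration size if and only if the nonconformity score is independent of the features. That proof passes through quantile functions to a moment problem, which is solved by polynomial approximation. We prove the same theorem, for arbitrary score distributions, with one union bound and the weak law of large numbers for coin tosses. Since the argument needs only a lower bound on coverage, it also shows that one-sided, asymptotic conditional validity already forces independence, and it yields a finite-sample version of the equivalence.
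\end{abstract}

\section*{Introduction}

Conformal prediction \citep{vovk2005} turns any nonconformity score into prediction regions with guaranteed marginal coverage. Coverage given the features is a stronger requirement, and for continuously distributed features no informative method meets it under all distributions \citep{vovk2012, lei2014, barber2021}. It is therefore natural to ask for which scores and distributions the usual split procedure does meet it.

Theorem~1 of \citet{laplante2026} gives the answer: conditional and marginal coverage agree at all levels and calibration sizes exactly when the score is \emph{pivotal}, meaning independent of the features. This equivalence is the foundation of the post-processing method developed in that paper. Sufficiency is immediate, so the work lies in necessity.

Our proof of necessity rests on one observation. If the test score $S$ lies below the conformal threshold, then for any number $t$, either $S \leq t$ or the threshold exceeds $t$. The second event becomes negligible for large calibration samples whenever the target coverage is less than $\PP(S \leq t)$. Conditional validity given the features $X$ thus forces $\PP(S \leq t \mid X) \geq \PP(S \leq t)$, and the two sides have the same mean.

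\subsection*{Main Contributions}

In this note, we:
\begin{itemize}[itemsep=0pt]
    \item give a short, elementary proof of the equivalence in its original generality, with ties and atoms allowed (Subsection~\ref{subsec:pivotal} and Appendix~\ref{pf:main}).
    \item obtain a one-sided version and a finite-sample version from the same inequality (Subsections~\ref{subsec:one_sided} and~\ref{subsec:finite}).
    \item show that every proof must use unboundedly large calibration sizes (Subsection~\ref{subsec:bounded}).
\end{itemize}

\section{Theoretical Framework} \label{sec:framework}

We first fix the notation and record two basic properties of the conformal threshold. We then state the theorem and the inequality that proves it.

\subsection{Split Conformal Prediction Setting}

Consider measurable spaces $\mathcal{X}$ of features and $\mathcal{Y}$ of outcomes, and a fixed measurable score $s : \mathcal{X} \times \mathcal{Y} \to \mathbb{R}$. The following is our only assumption.

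\begin{assumption}[I.i.d.\ Data] \label{ass:iid}
The test point $(X, Y)$ and the calibration points $(X_1, Y_1), (X_2, Y_2), \dots$ are independent and share the same law.
\end{assumption}

The test point is often written $(X_{n + 1}, Y_{n + 1})$. Using the same one for every calibration size $n$ is harmless, as it leaves the joint law of the data unchanged for each $n$.

Write $S \coloneqq s(X, Y)$, $S_i \coloneqq s(X_i, Y_i)$ and $F(t) \coloneqq \PP(S \leq t)$. For $n \geq 1$ and $\alpha \in (0, 1)$, let $\qq$ be the $k$-th smallest entry of the list $S_1, \dots, S_n, +\infty$, where $k = \lceil (n + 1)(1 - \alpha) \rceil$. The prediction region is
\[
\widehat{C}_{n, \alpha}(x) \coloneqq \{ y \in \mathcal{Y} : s(x, y) \leq \qq \},
\]
so the coverage event $\{ Y \in \widehat{C}_{n, \alpha}(X) \}$ is $\{ S \leq \qq \}$. By the definition of the threshold, for every $t \in \mathbb{R}$,
\begin{equation} \label{eq:count}
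\qq > t \quad \Longleftrightarrow \quad \#\{ i \leq n : S_i \leq t \} < (n + 1)(1 - \alpha).
\end{equation}
We also have the classical marginal guarantee \citep{vovk2005}
\begin{equation} \label{eq:marginal}
\PP(S \leq \qq) \geq 1 - \alpha.
\end{equation}
To recall why, call one of the $n + 1$ scores \emph{low} if fewer than $k$ of the others are strictly smaller. At least $k$ scores are low, so by symmetry $S$ is low with probability at least $k / (n + 1) \geq 1 - \alpha$. Finally, $S$ is low exactly when $S \leq \qq$.

\subsection{Pivotal Scores} \label{subsec:pivotal}

\begin{definition}[Pivotal Score]
The score $s$ is pivotal if $S$ and $X$ are independent.
\end{definition}

\begin{theorem}[Conditional Coverage; \citealp{laplante2026}] \label{thm:main}
Under Assumption~\ref{ass:iid}, the following are equivalent:
\begin{enumerate}[label=(\arabic*), noitemsep]
    \item For all $n \geq 1$ and $\alpha \in (0, 1)$, \, $\PP\big( Y \in \widehat{C}_{n, \alpha}(X) \mid X \big) = \PP\big( Y \in \widehat{C}_{n, \alpha}(X) \big)$ almost surely.
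    \item The score $s$ is pivotal.
\end{enumerate}
\end{theorem}

Appendix~\ref{pf:main} contains the complete proof. Its central step is the union bound
\[
\PP(S \leq \qq \mid X) \leq \PP(S \leq t \mid X) + \PP(\qq > t),
\]
whose last term is, by~\eqref{eq:count}, a binomial tail.

\begin{remark}
The proof does not need the threshold to converge, and it may fail to do so: if $S$ is uniform on $\{ 0, 1 \}$ and $\alpha = 1/2$, the threshold keeps oscillating between $0$ and $1$. We only count the scores below one fixed $t$. This is why atoms and gaps in the score distribution require no separate treatment.
\end{remark}

\section{Related Work}

Earlier work bears on each direction of Theorem~\ref{thm:main}, and on the tools used here.

\paragraph{Sufficiency of Pivotal Scores.}

\citet[Theorem~3]{dewolf2023} show that, for i.i.d.\ data, a score independent of a discrete class label gives class-conditional validity, and they connect this with pivotal quantities. Our proof of $(2) \implies (1)$ is the same independence argument, which also appears in \citet{laplante2026}.

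\paragraph{The Moment Approach.}

The only earlier proof of $(1) \implies (2)$ that we know is in \citet[Appendix~A.1]{laplante2026}. It takes $\alpha = 1 / (n + 1)$ and represents the largest calibration score through the quantile function $Q$ of $S$ and a uniform order statistic. This gives
\[
\int_0^1 \big[ \PP(S \leq Q(u) \mid X) - F(Q(u)) \big] u^{n - 1} \, du = 0, \qquad n \geq 1.
\]
The Stone--Weierstrass theorem and the density of continuous functions in $L^2$ make the bracket vanish almost everywhere. An argument with generalized inverses then gives $\PP(S \leq t \mid X) \geq F(t)$, and comparing means gives equality.

We borrow this last comparison of means, and replace everything before it by the union bound and the law of large numbers. Quantile functions, densities of order statistics, approximation theorems and regular conditional distributions are no longer needed. The two proofs draw on different parts of hypothesis~(1): the moment proof uses exact equality at one level for each $n$, while ours uses only a lower bound, at a dense set of levels and for large $n$.

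\paragraph{Large Calibration Samples.}

Letting $n$ grow at a fixed level is a familiar idea. For continuous scores, \citet[Remark~4]{laplante2026} observes that convergence of empirical quantiles makes a Kolmogorov--Smirnov bound on the coverage gap asymptotically tight. That remark is the closest precursor of our argument. \citet{park2026} describe the same limit for continuous conditional laws, and \citet{min2026} bound conditional miscoverage from above, under regularity conditions, in terms that include the difference between conditional and marginal quantiles. Our tools are also classical. The union bound is the one used in textbook proofs of Slutsky's lemma, and~\eqref{eq:count} is the usual link between sample quantiles and binomial tails \citep[Section~2.3]{serfling1980}.

\section{Further Guarantees} \label{sec:further}

This section collects complements to Theorem~\ref{thm:main}, none of which is used in its proof. Throughout, $a_+ \coloneqq \max(a, 0)$.

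\subsection{One-Sided Validity} \label{subsec:one_sided}

Conditional validity usually means coverage of \emph{at least} $1 - \alpha$ given $X$. This is formally weaker than the equality in (1), and we measure its failure as follows.

\begin{definition}[Mean Undercoverage]
For $n \geq 1$ and $\alpha \in (0, 1)$, set
\[
u_{n, \alpha} \coloneqq \EE\Big[ \big( 1 - \alpha - \PP(S \leq \qq \mid X) \big)_+ \Big].
\]
\end{definition}

\begin{corollary}[One-Sided Characterization] \label{cor:one_sided}
Under Assumption~\ref{ass:iid}, each of the following is also equivalent to pivotality:
\begin{enumerate}[label=(\arabic*), start=3, noitemsep]
    \item For all $n \geq 1$ and $\alpha \in (0, 1)$, \, $\PP\big( Y \in \widehat{C}_{n, \alpha}(X) \mid X \big) \geq 1 - \alpha$ almost surely.
    \item For all $\alpha$ in a dense subset of $(0, 1)$, \, $\liminf_{n \to \infty} u_{n, \alpha} = 0$.
\end{enumerate}
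\end{corollary}

See Appendix~\ref{pf:one_sided} for the proof.

\subsection{Finite-Sample Bounds} \label{subsec:finite}

Bounding the binomial tail explicitly shows that, at a single calibration size, the worst undercoverage nearly determines how far the score is from being pivotal.

\begin{proposition}[Finite-Sample Equivalence] \label{prop:finite}
Under Assumption~\ref{ass:iid}, let $u_n \coloneqq \sup_{\alpha \in (0, 1)} u_{n, \alpha}$. For every $n \geq 1$,
\[
2 u_n \leq \sup_{t \in \mathbb{R}} \EE\big\vert \PP(S \leq t \mid X) - F(t) \big\vert \leq 2 u_n + \sqrt{\frac{2 \log n}{n}} + \frac{4}{n}.
\]
\end{proposition}

See Appendix~\ref{pf:finite} for the proof.

\subsection{Bounded Calibration Sizes} \label{subsec:bounded}

Some error term is unavoidable in Proposition~\ref{prop:finite}, and no proof of Theorem~\ref{thm:main} can work with finitely many calibration sizes.

\begin{proposition}[Finitely Many Sizes Do Not Suffice] \label{prop:bounded}
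For every $N \geq 1$, there are a data distribution and a nonpivotal score for which the equality in (1) holds for all $n \leq N$ and all $\alpha \in (0, 1)$.
\end{proposition}

See Appendix~\ref{pf:bounded} for the construction.

\section*{Conclusion and Perspectives}

The equivalence between conditional coverage and pivotality follows from marginal validity, a union bound and the weak law of large numbers. The same inequality handles one-sided and approximate validity.

The argument relies on a fixed score and on the independence of the calibration data from the test point, so it does not extend as it stands to exchangeable data. We also have not determined whether the rate in Proposition~\ref{prop:finite} is optimal.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}} \label{pf:main}

\begin{proof}
The threshold $\qq$ is independent of $(X, S)$. If (2) holds, then $X$, $S$ and $\qq$ are mutually independent, so the event $\{ S \leq \qq \}$ is independent of $X$. This is (1).

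Conversely, assume (1) and fix $t \in \mathbb{R}$. If $S \leq \qq$, then $S \leq t$ or $\qq > t$, and the last event is independent of $X$. Hence, almost surely,
\begin{equation} \label{eq:key}
\PP(S \leq \qq \mid X) \leq \PP(S \leq t \mid X) + \PP(\qq > t).
\end{equation}
The left side is at least $1 - \alpha$, by (1) and the marginal guarantee~\eqref{eq:marginal}. By the weak law of large numbers, the fraction of calibration scores that are at most $t$ tends to $F(t)$ in probability. So if $1 - \alpha < F(t)$, Equation~\eqref{eq:count} gives $\PP(\qq > t) \to 0$. Letting $n \to \infty$, and then $1 - \alpha \uparrow F(t)$ along a sequence, we obtain
\[
\PP(S \leq t \mid X) \geq F(t) \quad \text{almost surely},
\]
which is also trivially true when $F(t) = 0$. Both sides have expectation $F(t)$, so they are equal almost surely. Thus $\{ S \leq t \}$ is independent of $X$ for every $t$, which is (2).
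\end{proof}

\subsection{Proof of Corollary~\ref{cor:one_sided}} \label{pf:one_sided}

\begin{proof}
Pivotality implies (3) by Theorem~\ref{thm:main} and the marginal guarantee, and (3) implies (4). Equation~\eqref{eq:key} uses only Assumption~\ref{ass:iid}, and it gives
\begin{equation} \label{eq:mean}
\EE\Big[ \big( 1 - \alpha - \PP(S \leq t \mid X) \big)_+ \Big] \leq u_{n, \alpha} + \PP(\qq > t).
\end{equation}
Assume (4), and take $\alpha$ in the dense set with $1 - \alpha < F(t)$. The right side has lower limit zero, so $\PP(S \leq t \mid X) \geq 1 - \alpha$ almost surely. Let $1 - \alpha \uparrow F(t)$ along a sequence of such levels and compare means, as in Appendix~\ref{pf:main}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}} \label{pf:finite}

\begin{proof}
Let $F_X$ be a regular conditional distribution function of the real variable $S$ given $X$, and put $F_X(+\infty) = F(+\infty) = 1$. Since $F(t) - F_X(t)$ has mean zero,
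\[
\EE\vert F_X(t) - F(t) \vert = 2 d(t), \qquad \text{where } d(t) \coloneqq \EE\big[ (F(t) - F_X(t))_+ \big].
\]

For the lower bound, let $\nu$ be the law of $\qq$. By independence, $\PP(S \leq \qq \mid X) = \int F_X \, d\nu$, and $\int F \, d\nu \geq 1 - \alpha$ by Equation~\eqref{eq:marginal}. Therefore
\[
u_{n, \alpha} \leq \EE\left[ \int (F - F_X)_+ \, d\nu \right] \leq \sup_{t \in \mathbb{R}} d(t).
\]

For the upper bound, set $\delta \coloneqq \sqrt{\log(n) / (2n)}$. It suffices to show that $d(t) \leq u_n + \delta + 2/n$ for each $t$. This is clear if $F(t) \leq \delta$. Otherwise, define $\alpha \in (0, 1)$ by
\[
(n + 1)(1 - \alpha) = n (F(t) - \delta), \qquad \text{so that} \qquad F(t) \leq 1 - \alpha + \delta + \frac{1}{n}.
\]
The inequality of \citet{hoeffding1963} states that $\PP(B \leq n(p - \delta)) \leq e^{-2 n \delta^2}$ for $B \sim \mathrm{Bin}(n, p)$ and $\delta \geq 0$. With Equation~\eqref{eq:count}, it gives $\PP(\qq > t) \leq 1/n$. Equation~\eqref{eq:mean} now yields
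\[
d(t) \leq \EE\big[ (1 - \alpha - F_X(t))_+ \big] + \delta + \frac{1}{n} \leq u_n + \delta + \frac{2}{n}. \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bounded}} \label{pf:bounded}

\begin{proof}
Choose a nonzero polynomial $g$ orthogonal in $L^2(0, 1)$ to $1, y, \dots, y^N$, scaled so that $\vert g \vert \leq 1$ on $[0, 1]$. Let $X$ be uniform on $\{ -1, 1 \}$, let $Y$ have conditional density $1 + X g(y)$ on $[0, 1]$, and take $s(x, y) = y$. The two conditional laws differ, so $s$ is not pivotal. Marginally, $S$ is uniform on $[0, 1]$, and hence for $y \in [0, 1]$
\[
h(y) \coloneqq \PP(y \leq \qq) = \sum_{j = 0}^{k - 1} \binom{n}{j} y^j (1 - y)^{n - j}
\]
is a polynomial of degree at most $n$. For $n \leq N$, orthogonality gives
\[
\PP(S \leq \qq \mid X) = \int_0^1 h(y) \big( 1 + X g(y) \big) \, dy = \int_0^1 h(y) \, dy = \PP(S \leq \qq). \qedhere
\]
\end{proof}

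\end{document}
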